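# Minimizing Sum and Differential Costs in Linear Expected Time When Jobs Far Outnumber Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the assignment of $n$ identical jobs to $m$ machines, where each job has a list of permitted machines and each machine has its own convex cost function. Champati and Liang minimize the sum cost and the maximum differential cost together in $O(n^2m^2)$ time. Recent maximum-flow algorithms lower this to $|E|\log^{O(1)}|E|$ expected time, where $|E|$ is the total length of the lists. We remove all logarithmic factors when jobs are plentiful. Let $d$ be the length of the longest list, and let $q\le m^2$ count the pairs of machines that occur in a common list. For every fixed $\varepsilon>0$, we give an always-correct randomized algorithm for both objectives with expected run time $O(|E|+dq^{1+\varepsilon})$. It runs on a word RAM and needs only constant-time comparisons between differential costs. The run time is therefore linear whenever $|E|\ge dq^{1+\varepsilon}$. It is $O(n+m^{2+\varepsilon})$ for lists of bounded length and $O(|E|+m^{3+\varepsilon})$ for arbitrary lists.**

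## I. Introduction

A read request can be served only by a disk that stores the requested block, and a wireless user only by an access point within range. In such systems, many identical jobs must be divided among comparatively few machines, subject to placement constraints. The machines differ, so the cost of a given load depends on the machine.

Champati and Liang [1] model this with a separate convex cost function for each machine, extending the identical-machine model of [2]. They show that an assignment of least sum cost also has least maximum differential cost. Their algorithm MEC$^3$ finds one in $O(n^2m^2)$ time.

Better worst-case bounds follow from progress on network flows. Let $E$ be the set of permitted job–machine pairs. By divide and conquer [3]–[5], the problem reduces to logarithmically many levels of maximum-flow computations, each level of total size $O(|E|)$. This gives $|E|^{1+o(1)}$ deterministic time using [6], and $|E|\log^{O(1)}|E|$ expected time using the recent algorithm of Wice [7]. The latter is the best general bound that we know of.

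We ask whether constant work per input entry suffices when machines are few. A result of this kind is known for prescribed loads and a full $n\times m$ cost table [8]. However, its leading term is $nm$, which exceeds $|E|$ by a factor of order $m$ when the lists are short.

Let $d$ be the largest number of machines permitted for a job, and let $q$ count the pairs of machines that share a job. We work on a word RAM and assume that two differential costs can be compared in constant time. Our contributions are as follows.

- We give a randomized algorithm, BUNDLE, whose output is always optimal for both objectives. For each fixed $\varepsilon>0$, its expected run time is $O(|E|+dq^{1+\varepsilon})$. The costs may be arbitrary real convex functions.
- We show that one round of sampling, followed by merging jobs into bundles, shrinks the distance from optimality by a polynomial factor. This happens at all cost thresholds at once and with no additive error. Hence a constant expected number of rounds gives the exact optimum.
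- We show that $\Omega(|E|)$ time is necessary even with few machines. We also show that removing $\varepsilon$ from our bound would give a linear-time algorithm for bipartite perfect matching.

The gain over the bound obtained from [7] is a polylogarithmic factor, and we claim it only when $|E|\ge dq^{1+\varepsilon}$. The result is asymptotic, and we report no experiments.

Section II states the problems. Section III develops the optimality conditions and the flow subroutine. Section IV presents and analyzes BUNDLE. Section V discusses limits on further improvement, Section VI reviews related work, and Section VII concludes.

## II. Problem Formulation and Applications

### A. Sum Cost and Differential Cost Problems

Let $V=\{1,\dots,m\}$ be the machines. Each job $j$ is given by a nonempty list $A_j\subseteq V$, and every machine occurs in some list. Write
$$N=|E|=\sum_j|A_j|,\qquad d=\max_j|A_j|.$$
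Let $q$ be the number of ordered pairs $(i,i')$, with $i=i'$ allowed, that lie in a common list. Then $n,m\le N$ and $\max\{m,d^2\}\le q\le m^2$. Let $\deg(i)$ be the number of lists containing $i$.

A *semi-matching* $M$ puts each job on one machine of its list. Its load vector $x$ counts the jobs on each machine. Machine $i$ has a convex cost function $g_i$, so its differential costs
$$\beta_i(k)=g_i(k)-g_i(k-1),\qquad 1\le k\le\deg(i),$$
are non-decreasing in $k$. The two problems of [1] are
$$\mathcal P^{\rm sum}:\ \min_M\sum_i g_i(x_i),\qquad\qquad \mathcal P^{\max}:\ \min_M\ \max_{i:\,x_i\ge1}\beta_i(x_i).$$

We use a word RAM with $\Theta(\log N)$-bit words, on which a random word costs unit time. The costs are accessed only by comparing two values $\beta_i(k)$ and $\beta_{i'}(k')$, also in unit time. For a vector $y$ and a set $T$, we write $y(T)=\sum_{r\in T}y_r$.

### B. Example Placement Constraints

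The bound $O(|E|+dq^{1+\varepsilon})$ specializes as follows.

*Replicated storage:* If every block has a bounded number of replicas, placed arbitrarily, the expected time is $O(n+m^{2+\varepsilon})$.

*Local service areas:* Suppose that each machine shares jobs with only $m^{o(1)}$ others. Then $dq=m^{1+o(1)}$, so the expected time is linear once $|E|\ge m^{1+\eta}$, for any fixed $\eta>0$.

*Arbitrary lists:* Since $d\le m$, the expected time is $O(|E|+m^{3+\varepsilon})$ after rescaling $\varepsilon$.

## III. Optimality Conditions and Network-Flow Tools

The material in this section is a form of the classical decomposition method [3]–[5]. We prove the version that we need, which allows weighted jobs and compares against fractional solutions.

### A. Optimality for $\mathcal P^{\rm sum}$ and $\mathcal P^{\max}$

Our auxiliary problems may have loads outside $[0,\deg(i)]$. Let $\Lambda=2N^2$. Extend $\beta_i$ by setting $\beta_i(k)=\beta_i(1)$ for $k<1$ and $\beta_i(k)=\beta_i(\deg(i))$ for $k>\deg(i)$.

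A *slot* is a pair $(i,k)$ with $-\Lambda<k\le\Lambda$. Rank the $\tau=2m\Lambda$ slots lexicographically by $(\beta_i(k),i,k)$. The slots of one machine then appear in increasing order of $k$. For each *threshold* $t\in\{0,\dots,\tau\}$, define
$$c_i^t=-\Lambda+\#\{\text{slots of machine } i\text{ of rank at most }t\},$$
$$X_t(x)=\sum_i\max\{x_i-c_i^t,\,0\}.$$

The function $X_t$ is convex on $\mathbb R^V$. For an integer vector $x\in[-\Lambda,\Lambda]^V$, call $(i,k)$ *occupied* if $k\le x_i$. Then $X_t(x)$ counts the occupied slots of rank greater than $t$. In particular, the values $X_0(x),\dots,X_\tau(x)$ determine $x$.

**Definition 1.** *A semi-matching is balanced if, for every $t$, its load vector minimizes $X_t$ over all semi-matchings.*

**Lemma 1.** *A balanced semi-matching is optimal for both $\mathcal P^{\rm sum}$ and $\mathcal P^{\max}$.*

*Proof.* Every semi-matching occupies all slots with $k\le0$ and exactly $n$ slots with $k\ge1$. Let $Y_t$ count the occupied slots with $k\ge 1$ and rank greater than $t$. Since $X_t-Y_t$ does not depend on the semi-matching, a balanced one minimizes every $Y_t$.

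Let $\theta_t$ be the value of $\beta$ at the slot of rank $t$. The sum cost equals
$$\sum_i g_i(0)+n\theta_1+\sum_{t=1}^{\tau-1}(\theta_{t+1}-\theta_t)Y_t .$$
The maximum differential cost is $\theta_t$ for the least $t$ with $Y_t=0$. As $\theta_1\le\dots\le\theta_\tau$, both are minimized when every $Y_t$ is. □

### B. Routes and Weighted Families

Fix a semi-matching $M$ with load vector $x$. A job $j$ currently on machine $i$ has *home* $i$ and *routes*
$$R_j=\{(i,i'):i'\in A_j\setminus\{i\}\}.$$
Let $R=\bigcup_jR_j$. Then $|R|\le\min\{q,N\}$.

**Definition 2.** *A family is a collection of items. Each item $a$ has a home machine, a set $R_a\subseteq R$ of routes leaving that home, and a positive integer weight $w_a$. A plan chooses real numbers $y_{ar}\ge0$ for $r\in R_a$, with $\sum_r y_{ar}\le w_a$ for every $a$.*

The *traffic* of a plan is the vector $z$ with $z_r=\sum_a y_{ar}$. Its *load vector* is $x+\partial z$, where $(\partial z)_i$ is the traffic entering $i$ minus the traffic leaving $i$. The *size* of a family is $m+\sum_a(1+|R_a|)$. We write $+$ for the disjoint union of families.

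Let $\mathcal J$ be the family of all jobs, each with weight one. Its integral plans are exactly the semi-matchings.

For a family $\mathcal A$ and a set $T\subseteq R$, let $\mathrm{cov}_{\mathcal A}(T)$ be the total weight of the items that have a route in $T$. By the weighted form of Hall's theorem, a vector $z\ge0$ is the traffic of some plan for $\mathcal A$ if and only if
$$z(T)\le\mathrm{cov}_{\mathcal A}(T)\qquad\text{for all }T\subseteq R. \tag{1}$$

An item *may use* its home and the end of each of its routes. A plan distributes the item's weight over these machines, leaving the unmoved amount at home. The load vector and the vector of total amounts on the machines differ by a vector that does not depend on the plan. Under a given plan, machine $i$ *points to* $i'$ if some item with a positive amount on $i$ may use $i'$.

**Lemma 2.** *Let a plan have load vector $\ell$. Suppose that no machine in $Z\subseteq V$ points outside $Z$, that $\ell\ge c^t$ on $Z$, and that $\ell\le c^t$ outside $Z$. Then the plan minimizes $X_t$ over all plans.*

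*Proof.* Any item with a positive amount in $Z$ may use only machines in $Z$. So the load vector $\ell'$ of any plan satisfies $\ell'(Z)\ge\ell(Z)$. Hence
$$X_t(\ell')\ge\ell'(Z)-c^t(Z)\ge\ell(Z)-c^t(Z)=X_t(\ell).\qquad\square$$

### C. Solving a Family by Maximum Flows

We use the following result [6, Theorem 1.1]. In a network with $e$ arcs, integer capacities and demands of magnitude at most $U$, and integer costs of magnitude at most $C$, an exact minimum-cost flow can be found deterministically in $e^{1+o(1)}\log U\log C$ time. In particular, an integral maximum flow takes $e\,N^{o(1)}$ time when $e$ and the capacities are polynomial in $N$.

**Lemma 3.** *Given a family of size $\sigma=O(N)$ and total weight at most $N^2$, one can find in $\sigma N^{o(1)}$ time an integral plan that minimizes every $X_t$ over all plans.*

*Proof.* We maintain an integral plan with load vector $\ell$, and a partition of $V$ into blocks. Each block has an interval $[t_1,t_2]$ of thresholds with $t_1<t_2$. Different intervals meet at most in an endpoint, which orders the blocks from low to high. The invariants are:

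1. On a block with interval $[t_1,t_2]$, we have $c^{t_1}\le\ell\le c^{t_2}$.
2. No machine points to a machine in a lower block.

Start with the zero plan and the single block $V$, with interval $[0,\tau]$. The *live slots* of a block are the slots of its machines with rank in $(t_1,t_2]$.

Suppose a block $W$ has $\nu\ge2$ live slots. Let $t$ be the rank of the $\lfloor\nu/2\rfloor$-th of them, so that $t_1<t<t_2$. Build a network with the following arcs for each $i\in W$:

- an arc from the source to $i$, of capacity $\max\{\ell_i-c_i^t,0\}$;
- an arc from $i$ to the sink, of capacity $\max\{c_i^t-\ell_i,0\}$;
- for each item $a$ that may use $i$, an arc $i\to a$ whose capacity is the amount of $a$ on $i$, and an arc $a\to i$ of capacity $w_a+1$, which is never saturated.

Compute an integral maximum flow and shift the amounts accordingly. Each load in $W$ moves toward $c_i^t$ without passing it.

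Under the new plan, let $Z$ be the set of machines reachable by pointers within $W$ from the machines of $W$ with $\ell_i>c_i^t$. No machine of $Z$ has $\ell_i<c_i^t$, since that would give an augmenting path. Replace $W$ by $Z$ with interval $[t,t_2]$ and by $W\setminus Z$ with interval $[t_1,t]$, discarding an empty block.

Invariant 1 is preserved by construction. For invariant 2, note that amounts moved only within $W$, and only for items that already had an amount in $W$. Those items may use no machine below $W$. Moreover, $Z$ does not point to $W\setminus Z$.

Each new block has at most $\lceil\nu/2\rceil$ live slots. After $O(\log N)$ levels, every block therefore has at most one.

Now fix any threshold $t$. Blocks with $t_1\ge t$ satisfy $\ell\ge c^t$, and blocks with $t_2\le t$ satisfy $\ell\le c^t$. At most one block has $t_1<t<t_2$. On that block $c^t$ equals $c^{t_1}$ or $c^{t_2}$, so one of the two inequalities holds throughout it. Thus a union of highest blocks, possibly empty, satisfies the hypotheses of Lemma 2.

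It remains to bound the time. Ranks need not be computed, because a block can store the restrictions of $c^{t_1}$ and $c^{t_2}$. Its live slots form $|W|$ sorted lists. Their median is found with $O(|W|\log N)$ operations [9], and binary searches then give $c^t$ on $W$. The networks of one level have total size $O(\sigma)$. □

Applying Lemma 3 to $\mathcal J$ shows that a balanced semi-matching exists. Let $X_t^*$ be its value of $X_t$, and define
$$\mathrm{gap}(M)=\max_t\,\bigl(X_t(x)-X_t^*\bigr).$$
The gap is an integer, and it lies in $[0,n]$ because $0\le Y_t\le n$. It is zero exactly when $M$ is balanced.

## IV. The BUNDLE Algorithm

### A. Algorithm Description

Jobs that are restricted to the same single route can be merged into one weighted item, which we call a *bundle*. There are at most $q$ bundles. The difficulty is to restrict almost every job to one route while keeping almost all of the possible improvement. BUNDLE learns from a sample how much traffic each route should carry, and then lets the jobs pick routes in matching numbers. A small core of jobs keeps its full lists and absorbs the sampling error.

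We may assume $\varepsilon\le1$. Put $\delta=\varepsilon/27$, let $K$ be the power of two in $[N^\delta,2N^\delta)$, and set
$$\gamma=1/K,\qquad\rho=1+\gamma .$$
We assume throughout that $N$ exceeds a sufficiently large constant depending on $\varepsilon$. Smaller instances are solved directly by Lemma 3.

**Algorithm 1: BUNDLE**

Start with any semi-matching $M$, and repeat the following round.

1. *Core.* Scan the jobs. If the current job has a route that has claimed fewer than $K^8$ jobs, one such route claims it. Let $\mathcal C$ be the claimed jobs and $\mathcal F$ the other jobs, all with weight one.
2. *Sample.* Put each job of $\mathcal F$ into $\mathcal S$ independently with probability $\gamma$, and give it weight $K$.
3. *Estimate traffic.* Apply Lemma 3 to $\mathcal C+\mathcal S$. Let $\hat z$ be the resulting traffic, and let $z$ be the part due to $\mathcal S$.
4. *Pick routes.* Let $D=\{r:z_r\ge K^7\}$ and $b_r=\rho^{-8}z_r$ for $r\in D$. If $D\ne\emptyset$, run Algorithm 2.
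5. *Bundle.* For each route $r$ picked by $p_r>0$ jobs, create an item of weight $p_r$ whose only route is $r$. These items form $\mathcal B$.
6. *Move jobs.* Apply Lemma 3 to $\mathcal C+\mathcal B$. If the resulting load vector equals that of $M$, output $M$. Otherwise carry out the plan, using the jobs that picked $r$ for the traffic of the bundle on $r$.

Let $H$ be the set of *heavy* routes, namely those that claim $K^8$ jobs. Step 1 has the following consequences.

**Property 1.** *Every route of a job in $\mathcal F$ is heavy. Hence $z$ vanishes outside $H$, and $D\subseteq H$.*

**Property 2.** *We have $|\mathcal C|\le K^8q$, and $\mathrm{cov}_{\mathcal C}(T)\ge K^8|T\cap H|$ for all $T\subseteq R$.*

**Property 3.** *Every route in $R$ belongs to a core job.*

Property 2 holds because no job is claimed twice. Property 3 is clear for heavy routes, and follows from Property 1 for the others.

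Algorithm 2 is a sampled version of proportional allocation [10]. Given levels $h\in\mathbb Z^D$, define for $j\in\mathcal F$ and $r\in R_j\cap D$
$$\pi_{jr}=\frac{\rho^{h_r}}{\sum_{r'\in R_j\cap D}\rho^{h_{r'}}}.$$
Set $\pi_{jr}=0$ in all other cases, and let $L_r=\sum_j\pi_{jr}$.

**Algorithm 2: Picking routes**

1. Set $h=0$.
2. Perform $K^4$ updates. In each update, draw $n'=\lceil n/K^4\rceil$ jobs afresh, uniformly and with replacement from all jobs. Estimate each $L_r$ by $n/n'$ times the sum of $\pi_{jr}$ over the draws. Then, simultaneously for all $r\in D$, raise $h_r$ by one if its estimate is below $b_r$, and lower it by one otherwise.
3. Each job $j\in\mathcal F$ with a route in $D$ independently picks one route, using the final probabilities $\pi_{jr}$.

### B. Implementation Details

At the start of a round, we group the jobs by home. Processing one home at a time, with a time-stamped array indexed by machines, we number the routes and attach these numbers to the list entries. This takes $O(N)$ time.

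We tabulate $\rho^{-k}$ for $0\le k\le2K^4$ in fixed-point arithmetic with $O(\log N)$ bits. A job subtracts its largest level from all of its levels, so that its denominator lies in $[1,d]$. In $O(|A_j|)$ time, it then obtains dyadic probabilities that sum to one and are each within $1/N$ of $\pi_{jr}$. Consequently, rounding changes the mean of any estimate, or of any count $p_r$, by at most one. The targets $b_r$ are rationals with $O(\log N)$ bits and are stored exactly.

### C. BUNDLE Optimality

**Theorem 1.** *Whatever the random choices, no round increases the gap, and a round stops if and only if it starts with a balanced semi-matching. Hence the output is optimal for both $\mathcal P^{\rm sum}$ and $\mathcal P^{\max}$.*

*Proof.* The zero plan is available in step 6, so no $X_t$ increases. If $M$ is balanced, no $X_t$ can decrease either. These values determine the load vector, so the round stops.

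Suppose instead that $X_t(x)>X_t^*$ for some $t$. Let $Z$ be the set of machines reachable along routes from the machines with $x_i>c_i^t$. By Lemma 2, applied to the zero plan of $\mathcal J$, some machine in $Z$ has $x_i<c_i^t$. So there is a simple path of routes from a machine above its threshold to a machine below it.

By Property 3, each route on this path belongs to a core job. These jobs are distinct because their homes are distinct. Moving them along the path is a plan for $\mathcal C+\mathcal B$ that lowers $X_t$ by one. Step 6 therefore changes the load vector. The last assertion follows from Lemma 1. □

### D. Progress in One Round

We condition on the semi-matching at the start of the round. If $Q$ is a sum of independent random variables in $[0,w]$ and has mean $\mu$, then for $0<\eta\le1$ and $\lambda>0$,
$$\Pr\bigl[|Q-\mu|>\eta\mu+\lambda\bigr]\le2\exp\!\left(-\frac{\eta\lambda}{3w}\right). \tag{2}$$
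Indeed, for $s=\eta\mu+\lambda$, Bernstein's inequality gives the bound $2\exp(-s^2/(2w\mu+2ws/3))$, and we have $\mu\le s/\eta$ and $s\ge\lambda$.

We first show that the core turns the additive error of the sample into a relative error.

**Lemma 4.** *With probability $1-o(1)$, both of the following hold:*
$$\mathrm{cov}_{\mathcal C+\mathcal S}(T)\ge(1-\gamma)\,\mathrm{cov}_{\mathcal J}(T)\quad\text{for all }T\subseteq R, \tag{3}$$
$$\mathrm{cov}_{\mathcal F}(T)\ge\rho^5\,b(T)\quad\text{for all }T\subseteq D. \tag{4}$$

*Proof.* For a nonempty set $T\subseteq H$, apply (2) with $w=K$, $\eta=\gamma$ and $\lambda=K^3|T|$. The inequality
$$|\mathrm{cov}_{\mathcal S}(T)-\mathrm{cov}_{\mathcal F}(T)|\le\gamma\,\mathrm{cov}_{\mathcal F}(T)+K^3|T| \tag{5}$$
fails with probability at most $2e^{-K|T|/3}$. Since $|H|\le N$ and $\sum_{s\ge1}2N^se^{-Ks/3}=o(1)$, we may assume that (5) holds for all $T\subseteq H$.

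For $T\subseteq R$, Property 1 and (5) give
$$\mathrm{cov}_{\mathcal S}(T)\ge(1-\gamma)\,\mathrm{cov}_{\mathcal F}(T)-K^3|T\cap H|.$$
By Property 2, the subtracted term is at most $\gamma\,\mathrm{cov}_{\mathcal C}(T)$. Adding $\mathrm{cov}_{\mathcal C}(T)$ to both sides proves (3).

For $T\subseteq D$, we have $K^3|T|\le\gamma z(T)$. Thus (1) and (5) give
$$z(T)\le\mathrm{cov}_{\mathcal S}(T)\le\rho\,\mathrm{cov}_{\mathcal F}(T)+\gamma z(T).$$
Since $1-\gamma\ge\rho^{-2}$, we obtain $\mathrm{cov}_{\mathcal F}(T)\ge\rho^{-3}z(T)=\rho^5b(T)$. □

The next lemma uses the slack in (4) to supply every route in $D$. A guarantee on the total supply would not suffice, because one undersupplied route can block a whole path.

**Lemma 5.** *Fix an outcome of steps 1–3 that satisfies (4). With probability $1-o(1)$, Algorithm 2 yields $p_r\ge\rho^{-12}z_r$ for every $r\in D$.*

*Proof.* Conditional on the past, each estimate of $L_r$ is a sum of independent variables in $[0,K^4]$, and so is the final count $p_r$. In each case the mean is within one of the current $L_r$. Also $b_r\ge K^7/2$. Apply (2) with $\eta=\gamma/4$ and $\lambda=\gamma b_r/8\ge 2$. Each such quantity $Q$ satisfies
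$$|Q-L_r|\le\gamma(L_r+b_r)/4 \tag{6}$$
except with probability $2e^{-K/192}$. There are at most $(K^4+1)N$ such quantities, so we may assume that all satisfy (6).

Since $(1+\gamma/4)/(1-\gamma/4)\le\rho$, a route is then raised only when $L_r\le\rho b_r$, and lowered only when $L_r\ge b_r/\rho$.

In one update, every level changes by exactly one. So an update that raises $r$ multiplies $L_r$ by a factor in $[1,\rho^2]$, and an update that lowers $r$ multiplies it by a factor in $[\rho^{-2},1]$. By considering the last update of each kind, we see that at the end
$$L_r\le\rho^3b_r\quad\text{if $r$ was ever raised}, \tag{7}$$
$$L_r\ge\rho^{-3}b_r\quad\text{if $r$ was ever lowered}. \tag{8}$$

We claim that every route in $D$ is lowered at least once. Using the final levels, define
$$T_k=\{r\in D:h_r\ge K^4-kK^2\},\qquad0\le k\le K^2 .$$
If the claim is false, then $T_0\ne\emptyset$. Every route in these sets has a non-negative level, so it was raised at least once and satisfies (7).

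Let $k<K^2$, and consider a job of $\mathcal F$ with a route $r\in T_k$. Its routes in $D\setminus T_{k+1}$ contribute at most $d\rho^{-K^2}\rho^{h_r}$ to its denominator. Since $\rho^K\ge2$, we have $d\rho^{-K^2}\le d\,2^{-K}\le\gamma$. The job therefore puts probability at least $1/\rho$ on $T_{k+1}$. By (7) and (4),
$$\rho^3b(T_{k+1})\ge L(T_{k+1})\ge\mathrm{cov}_{\mathcal F}(T_k)/\rho\ge\rho^4b(T_k).$$
Hence $b(T_{K^2})\ge\rho^{K^2}b(T_0)\ge2^K>n$. This contradicts (4), and the claim follows.

Thus (8) holds for every $r\in D$. Using (6) and $\gamma\le1/4$, we conclude that
$$p_r\ge(1-\gamma/4)\rho^{-3}b_r-\gamma b_r/4\ge(1-3\gamma/4)\rho^{-3}b_r\ge\rho^{-4}b_r=\rho^{-12}z_r.\qquad\square$$

**Lemma 6.** *With probability at least $1/2$, the gap after a round is at most $13/K$ times the gap before it.*

*Proof.* Assume the conclusions of Lemmas 4 and 5. Fix $t$, and put $G=X_t(x)-X_t^*$.

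Let $z^*$ be the traffic of the plan for $\mathcal J$ that turns $M$ into a balanced semi-matching. By (1) and (3), the vector $(1-\gamma)z^*$ is the traffic of a plan for $\mathcal C+\mathcal S$. The optimality of $\hat z$ and the convexity of $X_t$ give
$$X_t(x+\partial\hat z)\le X_t\bigl(x+(1-\gamma)\partial z^*\bigr)\le X_t(x)-(1-\gamma)G. \tag{9}$$

Next, for every $T\subseteq R$,
$$\begin{aligned}
\hat z(T)&\le\mathrm{cov}_{\mathcal C}(T)+z(T\cap D)+z(T\setminus D)\\
&\le\mathrm{cov}_{\mathcal C}(T)+\rho^{12}\,\mathrm{cov}_{\mathcal B}(T)+K^7|T\cap H|\\
&\le\rho^{12}\,\mathrm{cov}_{\mathcal C+\mathcal B}(T).
\end{aligned}$$
The second line uses Lemma 5 and Property 1. The third uses $K^7|T\cap H|\le\gamma\,\mathrm{cov}_{\mathcal C}(T)$, from Property 2.

By (1), $\rho^{-12}\hat z$ is the traffic of a plan for $\mathcal C+\mathcal B$. Let $x'$ be the load vector found in step 6. Its optimality, convexity and (9) give
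$$X_t(x')\le X_t(x)-\rho^{-12}(1-\gamma)G .$$
Since $\rho^{-12}(1-\gamma)\ge(1-\gamma)^{13}\ge1-13\gamma$, we have $X_t(x')-X_t^*\le13\gamma G$. The events assumed do not depend on $t$, so this holds for all thresholds together. □

### E. BUNDLE Time Complexity

We can now prove the main result.

**Theorem 2.** *In the model of Section II, for every fixed $\varepsilon>0$, BUNDLE solves both $\mathcal P^{\rm sum}$ and $\mathcal P^{\max}$ exactly in expected time*
$$O\bigl(|E|+d\,q^{1+\varepsilon}\bigr).$$
*The hidden constant depends only on $\varepsilon$.*

*Proof.* Correctness follows from Theorem 1. Call a round successful if it achieves the reduction in Lemma 6. For large $N$ we have $13/K\le N^{-\delta/2}$. The gap is an integer, starts at most $N$, and never increases. It is therefore zero after $\lfloor2/\delta\rfloor+1$ successful rounds, and the next round stops. Each round succeeds with probability at least $1/2$ given the past, so the expected number of rounds is $O(1/\delta)$.

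We now bound the expected cost of a round, given any past. Steps 1, 2 and 5, and the movement of jobs in step 6, take $O(N)$ time.

Algorithm 2 runs only if $D\ne\emptyset$, and then $n\ge K^8|D|$ by Properties 1 and 2. Hence $n'\le2n/K^4$. A uniformly random job has expected list length $N/n$, so one update takes $O(N/K^4+|D|)$ expected time. The table of powers, all the updates and the final picks thus take $O(N)$ expected time.

The two families passed to Lemma 3 have size $O(N)$ and total weight at most $Kn\le N^2$. By Property 2 and $m\le q$, their expected sizes are $O(dqK^8+N/K)$. The expected cost of a round is therefore
$$O(N)+N^{o(1)}\bigl(dqK^8+N/K\bigr)=O\bigl(N+dqN^{9\delta}\bigr)=O\bigl(N+dqN^{\varepsilon/3}\bigr).$$
Whether a round is executed depends only on the past, so the same bound holds for the whole algorithm.

If $dqN^{\varepsilon/3}\le N$, this bound is $O(N)$. Otherwise, using $\varepsilon\le1$ and $d^2\le q$, we have $N^{2/3}<dq\le q^{3/2}$. Then $N<q^3$, so $N^{\varepsilon/3}<q^\varepsilon$. □

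*Remark 1:* Since the families always have size $O(N)$, BUNDLE takes $|E|^{1+o(1)}$ expected time on every input. The exact maximum-flow algorithm of [7] takes $e\log^{O(1)}N$ expected time on our networks with $e$ arcs. If it is used in Lemma 3, Theorem 2 still holds, and the expected time is also $|E|\log^{O(1)}|E|$ on every input.

## V. Limits on Further Improvement

The first term in Theorem 2 is necessary.

**Proposition 1.** *For all $d\ge1$ and $n\ge3$, every always-correct randomized algorithm for $\mathcal P^{\rm sum}$ reads $\Omega(|E|)$ list entries in expectation on some instance with $n$ jobs, $d+1$ machines and maximum list length $d$.*

*Proof.* Let $g_i(k)=k$ for $i\le d$, and let $g_{d+1}=0$. One job has the list $(d+1)$. The other $n-1$ jobs have the list $(1,\dots,d)$, except that one uniformly random entry among them is replaced by $d+1$. An optimal semi-matching must put the altered job on machine $d+1$.

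Fix the random bits of the algorithm. Until it sees the altered entry, it reads entries in a fixed order, and it cannot stop while two of these jobs have unread entries. It therefore reads $\Omega(nd)$ entries on average. Averaging over the random bits proves the claim. □

For $n\ge(d+1)^4$, Theorem 2 gives $O(|E|)$ on these instances, so the two bounds match.

*Remark 2:* The second term is tied to bipartite matching, even for $d=2$. Take a bipartite graph with $\nu$ vertices, $e$ edges and no isolated vertex. Make each vertex a machine, and each edge a job whose list consists of its two endpoints. Let $g_i(k)=(k-1)^2$ for right vertices and $g_i(k)=(k-\deg(i)+1)^2$ for left vertices. A semi-matching has cost zero exactly when the edges placed on their right endpoints form a perfect matching. Here $m=\nu$ and $q=O(e)$. Thus a bound of $O(|E|+dq)$ would solve bipartite perfect matching in $O(e)$ time. Likewise, a bound of $O(|E|+m^{2-\eta})$ for $d=2$ would solve it in linear time whenever $e\ge\nu^{2-\eta}$. We know of no algorithm achieving either.

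## VI. Related Work

### A. Semi-Matchings and Network Flows

Harvey, Ladner, Lovász and Tamir [2] characterized optimal semi-matchings on identical machines by cost-reducing paths. Champati and Liang [1] extended this to machine-specific convex costs and related the two objectives. Lemmas 1–3 are not new in substance. They follow the decomposition methods of Fujishige [4] and Groenevelt [5], and the splitting of cost centers by Fakcharoenphol, Laekhanukit and Nanongkai [3]. Almost-linear-time flow algorithms were introduced by Chen et al. [11] and made deterministic in [6]. Wice [7] reduced the overhead to polylogarithmic. Theorem 2 depends only on [6] among these flow results.

### B. Problems with Few Machines

Ahuja, Orlin, Stein and Tarjan [12] adapt flow algorithms to unbalanced bipartite networks, with bounds such as $O(m|E|+m^3)$. Tokuyama and Nakano [8] solve minimum-cost assignment with prescribed loads in randomized time $O(nm+m^{2.5}n^{0.5}\log^{1.5}n)$. This is the closest earlier linear-time result that we know of. It allows job–machine costs, which we do not treat, but its leading term is the size of the full table. Our leading term is the size of the lists, and the loads are optimized rather than prescribed.

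One can also merge jobs that have identical lists. This already gives our bound for $d=2$. However, there can be $\Theta(m^3)$ distinct lists for $d=3$, and for longer lists merging may achieve nothing.

### C. Sampling and Proportional Allocation

The core in step 1 is the coreset that Oko, Sakaue and Tanigawa [13] use to sparsify directed hypergraphs. Karger and Levine [14] used sampling in residual graphs to compute exact flows. Axiotis et al. [15] minimize sums of submodular functions by repeatedly replacing the residual functions with graphs. Their number of rounds grows with the support size and with the logarithm of the precision.

The update rule in Algorithm 2, and its analysis through level sets, are due to Agrawal, Zadimoghaddam and Mirrokni [10]. Learning proportional weights from samples was studied in [16]. Our contribution is to combine these tools so that all jobs outside the core are bundled in linear time, while only an $O(1/K)$ fraction of the possible improvement is lost at every threshold.

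## VII. Conclusion

For identical jobs with placement constraints and heterogeneous convex machine costs, the sum cost and the maximum differential cost can be minimized exactly in expected time $O(|E|+dq^{1+\varepsilon})$, given constant-time comparisons of differential costs. This is linear whenever $|E|\ge dq^{1+\varepsilon}$. For bounded lists, a substantially smaller additive term would imply new linear-time algorithms for bipartite perfect matching. For long lists, it remains open whether the factor $d$ can be removed.
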